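\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\EV}[1]{\mathbb{E}\left[#1\right]}

\title{Property B for arbitrary mixtures of edge sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, below the square-root scale, edges of very different sizes do not compete in hypergraph $2$-coloring (Property B), even in the worst case. For every $\varepsilon>0$ there is $c>0$ such that each hypergraph with $\sum_e 2^{-|e|}|e|^{-1/2+\varepsilon}\le c$ is $2$-colorable. No assumption is made on the range of edge sizes or on how edges intersect. With weight $2^{-k}$ for a $k$-edge, all dyadic ranges of sizes $[k,2k)$ with $k\ge k_0(\varepsilon)$ may thus carry weight $k^{1/2-\varepsilon}$ at the same time, so the total weight can be arbitrarily large. In particular, a non-$2$-colorable hypergraph with minimum edge size $k$ has weight at least $k^{1/2-o(1)}$. The best published bound for this problem of Erd\H{o}s and Lov\'asz is $\Omega(\log k)$. Under our condition there is even a random proper coloring that makes every vertex set monochromatic with at most twice the probability it has under independent coin flips. The proof is existential and analyzes a fractional version of the pairing step used for random hypergraphs.
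\end{abstract}

\section{Introduction}
Let $\Hh=(V,E)$ be a finite hypergraph with nonempty edges. A coloring of $V$ with RED and BLUE is \emph{proper} when both colors appear on each edge, and $\Hh$ has \emph{Property B} when such a coloring exists. Give an edge $e$ the \emph{weight} $2^{-|e|}$. Independent coin flips show that total weight below $\frac12$ is sufficient. The classical question is how much more weight can be allowed when the edges are large.

Ryn and Kozik~\cite{RK26} recently examined \emph{random} hypergraphs with several edge sizes. They proved that, for the algorithm of Achlioptas, Kim, Krivelevich and Tetali~\cite{AKKT02} (AKKT for short), well-separated sizes can each be loaded almost as heavily as if the others were absent. The worst-case bounds suggest the opposite picture. A single size $k$ can carry weight of order $\sqrt{k/\ln k}$, but as soon as arbitrary larger sizes are admitted, the guarantee for all of them together drops to order $\ln k$.

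In this paper we show that the behaviour seen in the random model persists in the worst case. Each dyadic range of sizes can carry nearly the square-root weight, and all ranges can do so simultaneously.

\subsection{The uniform benchmark and earlier non-uniform bounds}
Radhakrishnan and Srinivasan~\cite{RS00} proved that a non-$2$-colorable $k$-uniform hypergraph has weight $\Omega(\sqrt{k/\ln k})$. A short proof was found by Cherkashin and Kozik~\cite{CK15}. Erd\H{o}s~\cite{Erd64} gave examples of weight $\Oh(k^2)$.

Let $f(k)$ be the infimum of the weights of non-$2$-colorable hypergraphs whose edges have size \emph{at least} $k$. The question whether $f$ is unbounded goes back to Erd\H{o}s~\cite{Erd63} and to Erd\H{o}s and Lov\'asz~\cite{EL75}. Beck~\cite{Beck78} answered it with $f(k)=\Omega(\log^*k)$. Forty years later, Duraj, Gutowski and Kozik~\cite{DGK18} reached $\Omega(\log k)$; see also~\cite{RS21}. Polynomial bounds were obtained under extra assumptions. Shabanov~\cite{Sha15} proved $\Omega(\sqrt k)$ for simple hypergraphs, and~\cite{DGK18} gives $\Omega((k/\ln k)^{1/(\ell+1)})$ when all sizes lie in $[k,\ell k]$.

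The exponent in the last bound shows where the difficulty lies. Repairing small edges by recoloring biases some vertices, and the cost of this bias for a large edge can be exponential in its size.

\subsection{Main results}
Theorem~\ref{thm:weight} states that $\Hh$ is $2$-colorable whenever
\[
    \sum_{e\in E}2^{-|e|}\,|e|^{-1/2+\varepsilon}\le c(\varepsilon).
\]
The condition does not refer to the smallest size, since every edge is discounted according to its own size. It gives a separate budget to each range of large sizes (Corollary~\ref{cor:scales}) and implies $f(k)\ge k^{1/2-o(1)}$ (Corollary~\ref{cor:EL}). Theorem~\ref{thm:degree} is a variant in which the main requirement is a small sum of squared weighted degrees. It lets the weight at size $k$ be as large as any fixed power of $k$, provided that this weight is spread over sufficiently many vertices.

Both theorems supply a random proper coloring under which each set $S$, edge or not, is entirely RED with probability at most $2\cdot2^{-|S|}$, and likewise for BLUE. Chernoff bounds therefore remain available among proper colorings (Corollary~\ref{cor:disc}).

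We do not go beyond the exponent $\frac12$, and for uniform hypergraphs our bound is slightly weaker than that of~\cite{RS00}. Unlike~\cite{RS00,DGK18}, we do not give an efficient algorithm.

\subsection{Pairing in place of recoloring}
AKKT takes two vertices of an endangered edge and gives them opposite colors. If a coin decides which of the two becomes RED, this step satisfies the edge and does not increase the probability that any other set is monochromatic, whatever its size. However, repeated steps make weighted degrees fluctuate, so the endangered edges may end up crowded on few vertices. Our main inequality (Lemma~\ref{lem:pairing}) says that the overlaps responsible for this crowding also make pairing effective enough to pay for it.

Several ingredients are borrowed. The weight of an edge under a partial coloring is the potential of Erd\H{o}s and Selfridge~\cite{ES73}. Fractional colorings come from Beck and Fiala~\cite{BF81}, and choosing directions from the Hessian of a potential is in the spirit of Pesenti and Vladu~\cite{PV23}. Opposite moves on pairs of coordinates, and the negative correlation they produce, are the basis of dependent rounding~\cite{Sri01}.

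\section{Colorability conditions for mixed sizes}
Call a probability distribution on colorings \emph{dominated} if, for every $S\subseteq V$ and each of the two colors, all of $S$ receives that color with probability at most $2\cdot 2^{-|S|}$.

\begin{thm}[Weight condition]\label{thm:weight}
For every $0<\varepsilon<\frac12$ there is $c(\varepsilon)=\exp(-\Oh(\varepsilon^{-2}\ln\varepsilon^{-1}))$ such that each hypergraph with
\[
    \sum_{e\in E}2^{-|e|}\,|e|^{-1/2+\varepsilon}\le c(\varepsilon)
\]
is $2$-colorable. Moreover, some dominated distribution is supported on its proper colorings.
\end{thm}

\begin{thm}[Degree condition]\label{thm:degree}
For every $0<\varepsilon<\frac12$ and $r\ge1$ there is $c>0$ such that the conclusions of Theorem~\ref{thm:weight} hold for each hypergraph with
\[
    \sum_{v\in V}\Big(\sum_{e\ni v}2^{-|e|}\,|e|^{-1/2+\varepsilon}\Big)^2+\sum_{e\in E}2^{-|e|}\,|e|^{-r}\le c.
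\]
\end{thm}

The proofs occupy Sections~\ref{sec:potential}--\ref{sec:start}. We first record three consequences.

\begin{cor}[Separate budgets for all scales]\label{cor:scales}
For every $0<\varepsilon<\frac12$ there is $k_0$ with the following property. Suppose that all edges of $\Hh$ have size at least $k_0$, and that for every $k\ge k_0$ the edges with size in $[k,2k)$ have total weight at most $k^{1/2-\varepsilon}$. Then $\Hh$ is $2$-colorable.
\end{cor}
\begin{proof}
Use Theorem~\ref{thm:weight} with $\varepsilon/2$. The sum in it is at most $\sum_{j\ge0}(2^jk_0)^{-\varepsilon/2}$, which tends to $0$ as $k_0$ grows.
\end{proof}

\begin{cor}[The Erd\H{o}s--Lov\'asz function]\label{cor:EL}
As $k\to\infty$,
\[
    f(k)\ge\sqrt k\cdot\exp\left(-\Oh\big((\ln k)^{2/3}(\ln\ln k)^{1/3}\big)\right).
\]
\end{cor}
\begin{proof}
Theorem~\ref{thm:weight} gives $f(k)\ge c(\varepsilon)k^{1/2-\varepsilon}$. Take $\varepsilon=(\ln\ln k/\ln k)^{1/3}$.
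\end{proof}

From now on we identify RED with $+1$ and BLUE with $-1$.

\begin{cor}[Proper colorings with small discrepancy]\label{cor:disc}
Let $\Hh$ satisfy the hypothesis of either theorem, and let $S_1,\dots,S_N\subseteq V$. Then some proper coloring $\chi$ has $|\sum_{v\in S_i}\chi_v|\le\sqrt{2|S_i|\ln(8N)}$ for all $i$.
\end{cor}
\begin{proof}
We argue as in~\cite{PS97}. For $\lambda>0$, write $e^{\lambda\chi_v}=e^{-\lambda}+(e^\lambda-e^{-\lambda})\mathbf 1[\chi_v=1]$ and expand the product over $v\in S_i$. Under a dominated distribution its expectation is at most $2(\cosh\lambda)^{|S_i|}\le2e^{\lambda^2|S_i|/2}$. The same holds for $-\chi$. Hence each $S_i$ violates the bound with probability at most $4/(8N)$.
\end{proof}

\section{A potential for fractional colorings}\label{sec:potential}

\subsection{Parameters}
Fix $\varepsilon$ and $r$, with $r=1$ in the case of Theorem~\ref{thm:weight}. Put
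\[
    M=\Big\lceil\frac{r+2}{\varepsilon}\Big\rceil,\qquad \eta=\frac1{M+1},\qquad \beta=\frac12-2\eta,\qquad B=\beta M,
\]
\[
    \delta=\frac{\eta^2}{200},\qquad p=2+\delta,\qquad s_0=\frac2\eta\,\delta^{-2/\delta}.
\]
Then $M\ge7$, and
\begin{equation}\label{eq:s0}
    s_0\ge\frac{1000}{\eta^2},\qquad
    \frac{2}{\eta s_0}\le\Big(\frac{2}{\eta s_0}\Big)^{\delta/(1+\delta)}\le\delta .
\end{equation}

\subsection{Clauses, pieces and states}
Each edge $e$ gives two \emph{clauses} $C=(e,\sigma)$, $\sigma=\pm1$. The clause forbids coloring all of $e$ with $\sigma$. A \emph{fractional coloring} is a point $x\in[-1,1]^V$, and a vertex $u$ is \emph{free} if $|x_u|<1$. For $S\subseteq V$ let
\[
    w_{S,\sigma}(x)=\prod_{u\in S}\frac{1+\sigma x_u}{2}.
\]
The clause $(e,\sigma)$ is \emph{alive} if $w_{e,\sigma}(x)>0$. Otherwise some vertex of $e$ already has color $-\sigma$.

A \emph{piece} of $C=(e,\sigma)$ is a pair $P=(C,S)$ with $S\subseteq e$, possibly empty. It stands for the stronger demand that color $-\sigma$ appear in $S$. We write $\sigma_P=\sigma$, $w_P=w_{S,\sigma}(x)$ and
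\[
    y_{P,u}=1+\sigma x_u,\qquad b_{P,u}=1-\sigma x_u,\qquad s_P=s_0+\sum_{u\in S}b_{P,u}.
\]
Thus $y+b=2$ and $yb=1-x_u^2$. The number $s_P$ measures the remaining size of the piece. We drop subscripts when they are clear.

A \emph{state} consists of a fractional coloring $x$ and, for every piece, a \emph{share} $\mu_P\ge0$ and a \emph{load} $m_P\ge0$. The shares of the pieces of each clause must sum to $1$. For a free vertex $u$, a clause $C$ and a piece $P$, define
\[
    g_u=\sum_{P=(C',S):\,u\in S}\frac{m_P}{y_{P,u}},\qquad
    F_C=\sum_{P\text{ piece of }C}m_P,\qquad
    R_P=\frac{(\mu_Pw_P)^{M+1}}{m_P^{M}}\Big(\frac{s_0}{s_P}\Big)^{B}.
\]
Here $R_P=0$ if $\mu_Pw_P=0$, and $R_P=\infty$ if $m_P=0<\mu_Pw_P$. The \emph{potential} of the state is
\[
    \Psi=\frac1p\sum_{u\text{ free}}(1-x_u^2)\,g_u^p+\delta\sum_CF_C^3+\sum_PR_P .
\]
The first sum penalizes crowding. The third makes it expensive for a piece to have load much below $\mu_Pw_P(s_0/s_P)^\beta$, and this is where the discount by nearly the square root of the size enters. The second keeps a clause from moving all its share to the empty piece.

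A \emph{test function} is a linear combination $L$ of the functions $w_{S,\sigma}$, over arbitrary $S\subseteq V$ and $\sigma=\pm1$, with nonnegative coefficients.

\begin{prop}[Small potential suffices]\label{prop:key}
Let $L$ be a test function. If some state has $\Psi+L(x)\le\psi<\delta$, then $\Hh$ has a proper coloring $\chi$ with $L(\chi)\le\psi$.
\end{prop}

We prove this by showing that no clause is alive in a state minimizing $\Psi+L$.

\subsection{First-order conditions}
Every summand of $\Psi$ is nonnegative, continuous as a map into $[0,\infty]$ on an open set of states, and zero outside that set. So $\Psi+L$ is lower semicontinuous. The terms $\delta F_C^3$ bound the loads on its sublevel sets, which are therefore compact. Hence a minimizing state exists, and we fix one until the end of Section~\ref{sec:pairing}. It has $\Psi<\delta$, so $F_C<1$ for every clause.

Call a piece \emph{active} if $m_P>0$. By minimality and finiteness of $\Psi$, this is equivalent to $\mu_Pw_P>0$. An alive clause has at least one active piece. A clause that is not alive has none, since it could put its whole share on $S=e$ and set all its loads to zero.

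Let $U$ be the set of free vertices lying in alive clauses. The remaining vertices of an alive clause have $y=2$ and $b=0$. For $P=(C,S)$ we write $u\in P$ to mean $u\in S\cap U$. For $u\in U$ put
\[
    \rho_u=g_u^{\delta},\qquad h_u=g_u^{1+\delta},\qquad t_{P,u}=b_{P,u}h_u,\qquad \nu_{P,u}=y_{P,u}h_u,
\]
so that $t+\nu=2h$. For an active piece $P$ of $C$ put
\[
    \gamma_P=\frac{m_P}{\mu_Pw_P},\qquad
    T_P=\sum_{u\in P}t_{P,u},\qquad
    \kappa_C=3\delta F_C^2,\qquad
    \Lambda_P=\gamma_P^{-M-1}\Big(\frac{s_0}{s_P}\Big)^B,
\]
and $\Pi_P=T_P+\kappa_C+\Lambda_P$. Note that $R_P=m_P\Lambda_P$.

\begin{lem}[No vertex dominates a piece]\label{lem:first}
Let $P$ be an active piece of $C=(e,\sigma)$.
\begin{enumerate}
    \item[(a)] $T_P+\kappa_C=M\Lambda_P$. In particular, $T_P\le(1-\eta)\Pi_P$.
    \item[(b)] $2h_u\le(1+2/s_0)\Pi_P$ for every $u\in P$.
    \item[(c)] $h_u\ge\delta F_C^2>0$ for every $u\in e\cap U$. Consequently $\kappa_C\le3h_u$ and $F_C\le2\rho_u$.
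\end{enumerate}
\end{lem}
\begin{proof}
Write $P=(C,S)$. For any piece $P'=(C,S')$ and any $\gamma>0$, define $T_{P'}$ by the formula above and let
\[
    K(S',\gamma)=w_{P'}\Big(\gamma\,(T_{P'}+\kappa_C)+\gamma^{-M}(s_0/s_{P'})^B\Big).
\]
We claim that $(S,\gamma_P)$ minimizes $K$. For small $\xi>0$, decrease $(\mu_P,m_P)$ by $\xi(1,\gamma_Pw_P)$ and then increase $(\mu_{P'},m_{P'})$ by $\xi(1,\gamma w_{P'})$. The derivative of the first two sums of $\Psi$ with respect to a load $m_{P'}$ is $T_{P'}+\kappa_C$. The function $\mu^{M+1}/m^M$ is convex and homogeneous of degree one, hence subadditive. So $\Psi$ increases by at most $\xi(K(S',\gamma)-K(S,\gamma_P))+o(\xi)$, and the claim follows. The minimum value is $w_P\gamma_P\Pi_P$.

(a) Differentiate $K(S,\gamma)$ at $\gamma=\gamma_P$.

(b) Compare with $(S\setminus\{u\},\gamma_P)$. Removing $u$ multiplies $w_P$ by $2/y$, and it multiplies $s_P^{-B}$ by at most $(1+b/s_0)^B\le1+2Bb/s_0$. Therefore
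\[
    \Pi_P-bh_u+2Bb\Lambda_P/s_0\ge\tfrac y2\,\Pi_P=\Pi_P-\tfrac b2\,\Pi_P .
\]
Rearrange, divide by $b>0$, and use $B\Lambda_P\le\Pi_P/2$.

(c) If $u$ lies in all active pieces of $C$, then $g_u\ge F_C/2$ and $h_u\ge F_C^2/4$. Otherwise we may assume $u\notin S$ and compare with $(S\cup\{u\},\gamma_P)$. This gives $\frac y2(\Pi_P+bh_u)\ge\Pi_P$, that is, $yh_u\ge\Pi_P$. Hence $h_u\ge\kappa_C/2\ge\delta F_C^2$. Finally, $\rho_u=h_u^{\delta/(1+\delta)}\ge(\delta F_C^2)^\delta\ge F_C/2$.
\end{proof}

Part (b) is the reason for introducing pieces. When one vertex is much more crowded than the rest of a clause, the clause does better to give that vertex up.

\section{Fractional pairing}\label{sec:pairing}
Suppose that $U\ne\emptyset$. We find a second-order direction of descent, which contradicts minimality. All sums over pieces in this section run over active pieces.

\subsection{The Hessian}
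Vary the coordinates $x_u$ with $u\in U$. Keep all shares and all $\gamma_P$ fixed, so that $m_P=\mu_P\gamma_Pw_P(x)$ for active pieces, while the other loads stay zero. By Lemma~\ref{lem:first}(c), $g_u>0$ on $U$. So $\Psi+L$ becomes a smooth function near an interior minimum, and its Hessian $H$ is positive semidefinite.

Let $q_{P,u}=1/y_{P,u}$ for $u\in P$, and $q_{P,u}=0$ otherwise. The load $m_P$ is affine in each coordinate, and $\partial_um_P=\sigma_Pm_Pq_{P,u}$. Hence $g_v=\sum_Pm_Pq_{P,v}$ does not depend on $x_v$. Its gradient $G_v$ has entries
\[
    G_{uv}=\sum_P\sigma_Pm_Pq_{P,u}q_{P,v}\quad(u\ne v),\qquad G_{vv}=0 .
\]
Put $\omega_v=(1-x_v^2)\rho_v$.

\begin{lem}[Form of the Hessian]\label{lem:hessian}
We have
\[
    H=(1+\delta)\sum_{v\in U}\omega_vG_vG_v^{\mathsf T}+6\delta\sum_CF_C\,\nabla F_C\nabla F_C^{\mathsf T}+D,
\]
where the symmetric matrix $D$ satisfies
\begin{align}
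    D_{uv}&\ge\sum_Pm_Pq_{P,u}q_{P,v}\,(\Pi_P-\nu_{P,u}-\nu_{P,v})\qquad(u\ne v),\label{eq:off}\\
    D_{uu}&=-\frac2p\,g_u^p+\sum_{P\ni u}m_P\Lambda_P\Big(\frac{2Bq_{P,u}}{s_P}+\frac{B(B+1)}{s_P^2}\Big).\label{eq:diag}
\end{align}
\end{lem}
\begin{proof}
The two sums of rank-one matrices arise from differentiating the powers $g_v^p$ and $F_C^3$ twice. We collect the other terms.

For $u\ne v$, the first sum of $\Psi$ contributes
\[
    \sum_{z\in U\setminus\{u,v\}}(1-x_z^2)h_z\sum_Pm_Pq_{P,u}q_{P,v}q_{P,z}-2(x_uh_u+x_vh_v)G_{uv}.
\]
For $z\in P$ we have $(1-x_z^2)h_zq_{P,z}=t_{P,z}$. Also $t_{P,u}+2\sigma_Px_uh_u=\nu_{P,u}$. So this contribution equals $\sum_Pm_Pq_{P,u}q_{P,v}(T_P-\nu_{P,u}-\nu_{P,v})$. On the diagonal, the first sum contributes $-\frac2pg_u^p$.

The second sum of $\Psi$ contributes $\sum_Pm_Pq_{P,u}q_{P,v}\kappa_C$ off the diagonal, where $C$ is the clause of $P$. It contributes nothing on the diagonal.

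The term $R_P$ is a constant multiple of $w_Ps_P^{-B}$. For distinct $u,v\in P$,
\[
    \partial_u\partial_vR_P=R_P\Big(\big(q_{P,u}+\tfrac B{s_P}\big)\big(q_{P,v}+\tfrac B{s_P}\big)+\tfrac B{s_P^2}\Big)\ge m_P\Lambda_Pq_{P,u}q_{P,v},
\]
and $\partial_u^2R_P$ is the summand in~\eqref{eq:diag}. Finally, $\partial_u\partial_vL\ge0$ and $\partial_u^2L=0$.
\end{proof}

\subsection{The pairing matrix}
Let $a_P\in\mathbb R^U$ have entries $a_{P,u}=\omega_uq_{P,u}$, which equal $b_{P,u}\rho_u$ for $u\in P$. Define
\[
    A=\sum_P\frac{m_P}{\Pi_P}\,a_Pa_P^{\mathsf T},\qquad Y=\operatorname{diag}(\omega)-(1+\delta)A .
\]
Since $\sum_ua_{P,u}g_u=T_P$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:first}(a) give, for every $\zeta\in\mathbb R^U$,
\[
    \zeta^{\mathsf T}A\zeta\le\sum_P\frac{m_PT_P}{\Pi_P}\sum_u\frac{a_{P,u}\zeta_u^2}{g_u}\le(1-\eta)\sum_u\omega_u\zeta_u^2 .
\]
Thus $0\preceq Y\preceq\operatorname{diag}(\omega)$, and in particular
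\begin{equation}\label{eq:psd}
    \langle Y,H\rangle:=\sum_{u,v}Y_{uv}H_{uv}\ge0 .
\end{equation}
One may view $Y$ as the covariance of a small random step in which vertices of a common piece tend to move in opposite directions. This is our fractional form of the AKKT step.

The next lemma compares the crowding caused by the step with the weight that it removes. For $v\in P$ let
\[
    X_{P,v}=\sigma_P\,y_{P,v}\sum_ua_{P,u}G_{uv}.
\]

\begin{lem}[Pairing pays for crowding]\label{lem:pairing}
With the first sum taken over ordered pairs,
\begin{multline*}
    \sum_{u\ne v}\big(\omega_u\omega_vG_{uv}^2-A_{uv}D_{uv}\big)-\sum_v\omega_vG_v^{\mathsf T}AG_v\\
    \le\sum_P\frac{m_P}{\Pi_P}\sum_{v\in P}\rho_vt_{P,v}\Big(\nu_{P,v}-\frac{(\nu_{P,v}-X_{P,v})^2}{\nu_{P,v}}\Big).
\end{multline*}
Moreover, $X_{P,v}\le T_P-t_{P,v}$.
\end{lem}
\begin{proof}
Fix $u\ne v$. For pieces containing both, write $z_P=m_Pq_{P,u}q_{P,v}$ and $N_P=\nu_{P,u}+\nu_{P,v}$. We first show that
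\begin{equation}\label{eq:pair}
    \omega_u\omega_vG_{uv}^2-A_{uv}D_{uv}\le\omega_u\omega_vG_{uv}\sum_P\frac{\sigma_Pz_PN_P}{\Pi_P}.
\end{equation}
By~\eqref{eq:off} and $A_{uv}\ge0$, the left side minus the right side is at most
\[
    \omega_u\omega_v\sum_{P,P'}z_Pz_{P'}\Big(\sigma_P\sigma_{P'}-\frac{\Pi_{P'}-N_{P'}}{\Pi_P}-\sigma_P\sigma_{P'}\frac{N_P}{\Pi_P}\Big).
\]
If $\sigma_P=\sigma_{P'}$, then $N_P=N_{P'}$ and the bracket equals $1-\Pi_{P'}/\Pi_P$. Adding the bracket of $(P',P)$ gives $2-\Pi_{P'}/\Pi_P-\Pi_P/\Pi_{P'}\le0$. If $\sigma_P\ne\sigma_{P'}$, the bracket equals
\[
    \frac{(N_{P'}-\Pi_P)+(N_P-\Pi_{P'})}{\Pi_P}.
\]
Changing the color exchanges $y$ and $b$, so $N_{P'}=t_{P,u}+t_{P,v}\le\Pi_P$. In the same way $N_P\le\Pi_{P'}$. This proves~\eqref{eq:pair}.

Summed over ordered pairs, the right side of~\eqref{eq:pair} becomes
\[
    \sum_P\frac{m_P}{\Pi_P}\sum_{v\in P}\frac{\omega_v}{y_{P,v}^2}\cdot2\nu_{P,v}X_{P,v}.
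\]
Keeping only the pieces through $v$ in the definition of $A$, we also get
\[
    G_v^{\mathsf T}AG_v\ge\sum_{P\ni v}\frac{m_P}{\Pi_P}\cdot\frac{X_{P,v}^2}{y_{P,v}^2}.
\]
The first claim follows, because $\omega_v/y^2=\rho_vt/\nu$ and $2\nu X-X^2=\nu^2-(\nu-X)^2$.

For the second claim, discard the pieces of color $-\sigma_P$ from $G_{uv}$. This gives $\sigma_PG_{uv}\le g_u/y_{P,v}$. Hence $X_{P,v}\le\sum_{u\ne v}a_{P,u}g_u=T_P-t_{P,v}$.
\end{proof}

\subsection{Light and heavy vertices}
Call $v\in P$ \emph{light} in $P$ if $2h_v\le\eta\Pi_P$, and \emph{heavy} otherwise. Define
\[
    \theta_{P,v}=1-\frac{2h_v}{\Pi_P}+\frac{(\nu_{P,v}-X_{P,v})^2}{\nu_{P,v}\Pi_P},\qquad
    \bar\rho_P=\frac1{s_P}\sum_{v\in P}b_{P,v}\rho_v .
\]
The first quantity will be the rate at which $v$ lowers the potential. The second is the rate at which the piece shrinks, and so loses its discount.

\begin{lem}[Rate of descent]\label{lem:theta}
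We have $\theta_{P,v}\ge1-\eta$ if $v$ is light, and $\theta_{P,v}\ge20\delta$ in all cases.
\end{lem}
\begin{proof}
The light case is immediate. If $2h_v\le(1-\eta/2)\Pi_P$, then $\theta\ge\eta/2\ge20\delta$. Otherwise, Lemmas~\ref{lem:pairing} and~\ref{lem:first}(a) give
\[
    \nu-X\ge\nu+t-T_P=2h_v-T_P\ge\eta\Pi_P/2 .
\]
By Lemma~\ref{lem:first}(b), $\nu\le2\Pi_P$ and $1-2h_v/\Pi_P\ge-2/s_0$. So $\theta\ge\eta^2/8-2/s_0\ge\eta^2/10=20\delta$.
\end{proof}

Heavy vertices have only a small margin. They make up for it by moving much faster than an average vertex of the piece. This is why $p$ is slightly larger than $2$.

\begin{lem}[Cost of shrinking]\label{lem:shrink}
For every active piece,
\[
    T_P\bar\rho_P\le\sum_{v\text{ light}}\rho_vt_{P,v}+2\delta\sum_{v\text{ heavy}}\rho_vt_{P,v}.
\]
\end{lem}
\begin{proof}
Split $T=T'+T''$ and $\bar\rho=\bar\rho'+\bar\rho''$ into their light and heavy parts. Then $T\bar\rho=T'\bar\rho'+T''\bar\rho'+T\bar\rho''$.

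The number $\rho_v$ increases with $h_v$, and $\sum_vb_v\le s_P$. Chebyshev's sum inequality with weights $b_v$ therefore gives $T'\bar\rho'\le\sum_{\text{light}}\rho_vt_v$.

If $v$ is heavy, then $T/s_P\le2h_v/(\eta s_0)$. By Jensen's inequality and~\eqref{eq:s0},
\[
    \bar\rho'\le\bar\rho\le(T/s_P)^{\delta/(1+\delta)}\le\delta\rho_v ,
\]
so $T''\bar\rho'\le\delta\sum_{\text{heavy}}\rho_vt_v$. Also $T/s_P\le\delta h_v$ for heavy $v$, so $T\bar\rho''\le\delta\sum_{\text{heavy}}\rho_vt_v$.
\end{proof}

\subsection{No clause survives}
\begin{proof}[Proof of Proposition~\ref{prop:key}]
Still assuming $U\ne\emptyset$, we split $\langle Y,H\rangle$ into four parts according to Lemma~\ref{lem:hessian}. Below, $\sum_{P,v}$ runs over active pieces $P$ and vertices $v\in P$.

\emph{The matrices $G_vG_v^{\mathsf T}$ and the off-diagonal part of $D$.} As $A\succeq0$, these contribute at most $1+\delta$ times the left side in Lemma~\ref{lem:pairing}. This is at most
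\[
    (1+\delta)\sum_{P,v}m_P\rho_vt_{P,v}\Big(\frac{\nu_{P,v}}{\Pi_P}-\frac{(\nu_{P,v}-X_{P,v})^2}{\nu_{P,v}\Pi_P}\Big).
\]

\emph{The first term of~\eqref{eq:diag}.} We have
\[
    \omega_vg_v^p=\sum_{P\ni v}m_P\rho_vt_{P,v},\qquad
    A_{vv}g_v^p=\sum_{P\ni v}\frac{m_P\rho_vt_{P,v}^2}{\Pi_P}.
\]
Since $1-\delta\le2/p\le1$, the contribution is at most
\[
    \sum_{P,v}m_P\rho_vt_{P,v}\Big(-1+\delta+(1+\delta)\frac{t_{P,v}}{\Pi_P}\Big).
\]

\emph{The matrices $\nabla F_C\nabla F_C^{\mathsf T}$.} Use $Y\preceq\operatorname{diag}(\omega)$, the bound $|\partial_vF_C|\le g_v$, and Lemma~\ref{lem:first}(c). The contribution is at most
\[
    6\delta\sum_C\sum_v2\rho_v\,\omega_vg_v\,|\partial_vF_C|=12\delta\sum_{P,v}m_P\rho_vt_{P,v}.
\]

\emph{The second term of~\eqref{eq:diag}.} For $v\in P$ we have $Y_{vv}\le\omega_v\le2b_{P,v}\rho_v$ and $\omega_vq_{P,v}=b_{P,v}\rho_v$. So a piece $P$ of $C$ contributes at most
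\[
    2Bm_P\Lambda_P\bar\rho_P\Big(1+\frac{B+1}{s_0}\Big)\le(1-3\eta)\,m_P(T_P+\kappa_C)\bar\rho_P .
\]
Here we used $2B\Lambda_P=(1-4\eta)(T_P+\kappa_C)$ and $(B+1)/s_0\le\eta$. By Lemma~\ref{lem:first}(c),
\[
    \kappa_C\bar\rho_P\le\frac3{s_0}\sum_{v\in P}\rho_vt_{P,v}\le\delta\sum_{v\in P}\rho_vt_{P,v}.
\]

In the first two parts together, the coefficient of $m_P\rho_vt_{P,v}$ is $(1+\delta)(1-\theta_{P,v})-1+\delta\le2\delta-\theta_{P,v}$. Adding all four parts gives
\[
    \langle Y,H\rangle\le\sum_Pm_P\Big((1-3\eta)T_P\bar\rho_P+\sum_{v\in P}\rho_vt_{P,v}(15\delta-\theta_{P,v})\Big).
\]
Now apply Lemmas~\ref{lem:theta} and~\ref{lem:shrink}. The coefficient of $m_P\rho_vt_{P,v}$ becomes at most $15\delta-2\eta<0$ for light $v$, and at most $17\delta-20\delta<0$ for heavy $v$. Each $v\in U$ has $g_v>0$, so it lies in an active piece, and $m_P\rho_vt_{P,v}>0$ there. Hence $\langle Y,H\rangle<0$, contrary to~\eqref{eq:psd}.

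Therefore $U=\emptyset$. If a clause $C$ were still alive, all its pieces would have $w_P=1$ and $s_P=s_0$. Summing over its active pieces and using Jensen's inequality, we would get
\[
    \Psi\ge\sum_P\mu_P\gamma_P^{-M}\ge\Big(\sum_P\mu_P\gamma_P\Big)^{-M}=F_C^{-M}>1,
\]
which is false. So every edge already contains non-free vertices of both colors. The function $L$ is affine in each coordinate, so the free coordinates can be rounded to $\pm1$ one at a time without increasing it. The result is a proper coloring $\chi$ with $L(\chi)\le L(x)\le\psi$.
\end{proof}

\section{Starting states}\label{sec:start}
Call a test function $L$ \emph{normalized} if $L(0)=1$. For either theorem it suffices to find, for each normalized $L$, a state with
\begin{equation}\label{eq:goal}
    \Psi\le\delta/8\qquad\text{and}\qquad L(x)\le3/2 .
\end{equation}
Indeed, Proposition~\ref{prop:key} with the test function $\frac\delta4L$ and $\psi=\delta/2$ then gives a proper coloring with $L(\chi)\le2$. Normalized test functions are exactly the convex combinations of the functions $2^{|S|}w_{S,\sigma}$. By the minimax theorem, there is a single distribution on proper colorings under which each of these functions has expectation at most $2$. This distribution is dominated.

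We use states of a simple form. Let $\alpha=\frac12-\varepsilon$ and $x\in\{-1,0,1\}^V$. Each clause $(e,\sigma)$ gives its whole share to the piece $S=e$, with load $s_0|e|^{-\alpha}w_{e,\sigma}(x)$. All other loads are zero. If $e$ has $j$ free vertices, this piece has
\[
    R_P=w_P\,s_0^{-M}|e|^{\alpha M}(1+j/s_0)^{-\beta M}.
\]
Since $(4s_0)^\beta\le s_0$ and $(\beta-\alpha)M\ge\varepsilon M-2\ge r$, we obtain
\begin{equation}\label{eq:R}
    R_P\le w_P|e|^{-r}\ \text{ if }j\ge|e|/4,\qquad
    R_P\le w_P\,s_0^{-M}|e|^{M-1}\ \text{ always}.
\end{equation}

\subsection{The degree condition}
\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Take $c=\delta/(64s_0^2)$ and $x=0$. Then $L(x)=1$ and $g_v=2s_0\sum_{e\ni v}2^{-|e|}|e|^{-\alpha}\le1$. Assigning each clause to one of its vertices shows that $\sum_CF_C^3\le\sum_vg_v^2$. By~\eqref{eq:R},
\[
    \Psi\le2\sum_vg_v^2+2\sum_e2^{-|e|}|e|^{-r}\le8s_0^2c=\delta/8 .\qedhere
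\]
\end{proof}

\subsection{The weight condition}
Under the hypothesis of Theorem~\ref{thm:weight}, the sum of squared degrees at $x=0$ may be large. We reduce it by first coloring a random set of vertices.

\begin{proof}[Proof of Theorem~\ref{thm:weight}]
Take $c(\varepsilon)=\delta/(4000s_0)$, which has the stated order. We may assume $E\ne\emptyset$. Put
\[
    W_\sigma(x)=s_0\sum_e|e|^{-\alpha}w_{e,\sigma}(x),\qquad a=W_{+1}(0)+W_{-1}(0)\le\delta/2000 .
\]
For $\tau\in[0,\frac12]$, let the coordinates of $x$ be independent, equal to $0$ with probability $1-\tau$ and to each of $\pm1$ with probability $\tau/2$. Define
\[
    \varphi(\tau)=\sum_\sigma\EV{\ln(a+W_\sigma(x))},\qquad
    \Delta(x)=\sum_\sigma\sum_{v\text{ free}}\Big(\frac{\partial_vW_\sigma(x)}{a+W_\sigma(x)}\Big)^2 .
\]
Suppose that $x_v=0$, and let $d=\partial_vW_\sigma/(a+W_\sigma)$, so that $|d|<1$. Replacing $x_v$ by a random sign changes $\ln(a+W_\sigma)$ by $\frac12\ln(1-d^2)\le-d^2/2$ in expectation. The derivative $\varphi'(\tau)$ is the sum of these changes over $v$ and $\sigma$, averaged over the other coordinates. Thus $\varphi'(\tau)\le-\frac12\EV{\Delta}$. On the other hand, $\varphi(0)\le2\ln(2a)$ and $\varphi(\frac12)\ge2\ln a$. By the mean value theorem we can fix $\tau$ with $\EV{\Delta}\le8\ln2<6$.

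Next we bound the terms $R_P$. If the law of $x$ is reweighted by $w_{e,\sigma}(x)$, whose mean is $2^{-|e|}$, then the number of free vertices of $e$ has distribution $\operatorname{Bin}(|e|,1-\tau)$. By Hoeffding's inequality, it is below $|e|/4$ with probability at most $\exp(-|e|/8)$. Moreover, $|e|^M\exp(-|e|/8)\le(8M)^M\le s_0^M$. So~\eqref{eq:R} with $r=1$ gives $\EV{R_P}\le2\cdot2^{-|e|}/|e|$, and $\EV{\sum_PR_P}\le a$.

We also have $\EV{W_{+1}+W_{-1}}=a$ and $\EV{L}=1$. Since $\frac3{10}+\frac23<1$, Markov's inequality yields a point $x$ with
\[
    \Delta\le60,\qquad W_{+1}+W_{-1}\le10a,\qquad\sum_PR_P\le10a,\qquad L\le3/2 .
\]
At a free vertex, $g_v=|\partial_vW_{+1}|+|\partial_vW_{-1}|$. Hence $\sum_vg_v^2\le2(11a)^2\Delta\le(121a)^2\le1$. Also $\sum_CF_C\le10a$. Altogether,
\[
    \Psi\le(121a)^2+\delta(10a)^3+10a\le141a\le\delta/8,
\]
which is~\eqref{eq:goal}.
\end{proof}

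\section{The role of monotonicity and open questions}
The proofs never use that the RED and BLUE clauses come from the same edges. With sums taken over clauses, both theorems therefore hold for CNF formulas in which every clause is all-positive or all-negative. Some restriction on signs is needed, as the $2^k$ possible clauses on $k$ variables have weight $1$ and cannot all be satisfied.

One might guess that monotonicity of the forbidden events is all that matters. Call an event \emph{monotone} if it is preserved by recoloring vertices RED, or if it is preserved by recoloring them BLUE. The following simple construction shows that for such events even Beck's theorem fails.

\begin{prop}[Monotonicity alone does not suffice]
For all $k\ge2$ and $\varepsilon>0$, the colorings of some finite set can be covered by monotone events whose probabilities, under independent fair coins, are each at most $2^{-k}$ and sum to at most $2+\varepsilon$.
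\end{prop}
\begin{proof}
Take a non-$2$-colorable $k$-uniform hypergraph $\Hh_0$ and disjoint $k$-sets $S_1,\dots,S_N$ of new vertices. For each $\sigma$ and $i$, include the event that $S_i$ is entirely of color $\sigma$ and no earlier $S_j$ is entirely of color $-\sigma$. For each $\sigma$ and each edge $e$ of $\Hh_0$, include the event that $e$ is entirely of color $\sigma$ and no $S_j$ is entirely of color $-\sigma$. All these events are monotone and have probability at most $2^{-k}$.

If some $S_i$ is monochromatic, the first such set gives an event of the first kind. Otherwise an event of the second kind occurs. The probabilities of the first kind sum to $2\sum_i2^{-k}(1-2^{-k})^{i-1}\le2$. Those of the second kind have a sum tending to $0$ as $N\to\infty$.
\end{proof}

The main open question is whether $f(k)\ge k^{1/2+c}$ for some $c>0$ and all large $k$. Our argument stops at $\frac12$ because two comparisons in it are nearly tight. Pairing pays for crowding only when $p$ is close to $2$, and the resulting rate of descent $2/p$ has to cover the cost $2\beta$ of shrinking. On the other side, we know of no construction of weight $o(k^2)$.

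It would also be interesting to find the coloring in polynomial time. The proof uses only first- and second-order optimality, which suggests a descent procedure. However, a clause has exponentially many pieces, and we have not analyzed approximate minimizers.

Finally, the normalized density that Ryn and Kozik~\cite{RK26} use for AKKT is the average of the weighted degrees $\sum_{e\ni v}2^{-|e|}$. Is every hypergraph $2$-colorable once \emph{all} these degrees are below an absolute constant? A positive answer would make the AKKT density a worst-case guarantee for every mixture of sizes.

\section*{AI statement}
The arguments and the text of this paper were produced by an AI system. They have not been independently refereed or formally verified.

\begin{thebibliography}{99}
\bibitem{RK26} G.~Ryn and J.~Kozik. Property B for random non-uniform hypergraphs. arXiv:2610.07379, 2026.
\bibitem{AKKT02} D.~Achlioptas, J.~H. Kim, M.~Krivelevich and P.~Tetali. Two-coloring random hypergraphs. \emph{Random Structures Algorithms}, 20(2):249--259, 2002.
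\bibitem{RS00} J.~Radhakrishnan and A.~Srinivasan. Improved bounds and algorithms for hypergraph 2-coloring. \emph{Random Structures Algorithms}, 16(1):4--32, 2000.
\bibitem{CK15} D.~D. Cherkashin and J.~Kozik. A note on random greedy coloring of uniform hypergraphs. \emph{Random Structures Algorithms}, 47(3):407--413, 2015.
\bibitem{Erd64} P.~Erd\H{o}s. On a combinatorial problem.~II. \emph{Acta Math. Acad. Sci. Hungar.}, 15:445--447, 1964.
\bibitem{Erd63} P.~Erd\H{o}s. On a combinatorial problem. \emph{Nordisk Mat. Tidskr.}, 11:5--10, 1963.
\bibitem{EL75} P.~Erd\H{o}s and L.~Lov\'asz. Problems and results on 3-chromatic hypergraphs and some related questions. In \emph{Infinite and Finite Sets}, vol.~II, pages 609--627. North-Holland, 1975.
\bibitem{Beck78} J.~Beck. On 3-chromatic hypergraphs. \emph{Discrete Math.}, 24(2):127--137, 1978.
\bibitem{DGK18} L.~Duraj, G.~Gutowski and J.~Kozik. A note on two-colorability of nonuniform hypergraphs. In \emph{ICALP 2018}, pages 46:1--46:13.
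\bibitem{RS21} J.~Radhakrishnan and A.~Srinivasan. Property B: two-coloring non-uniform hypergraphs. In \emph{FSTTCS 2021}.
\bibitem{Sha15} D.~A. Shabanov. Around Erd\H{o}s--Lov\'asz problem on colorings of non-uniform hypergraphs. \emph{Discrete Math.}, 338(11):1976--1981, 2015.
\bibitem{ES73} P.~Erd\H{o}s and J.~L. Selfridge. On a combinatorial game. \emph{J. Combin. Theory Ser.~A}, 14:298--301, 1973.
\bibitem{BF81} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.}, 3(1):1--8, 1981.
\bibitem{PV23} L.~Pesenti and A.~Vladu. Discrepancy minimization via regularization. In \emph{SODA 2023}.
\bibitem{Sri01} A.~Srinivasan. Distributions on level-sets with applications to approximation algorithms. In \emph{FOCS 2001}.
\bibitem{PS97} A.~Panconesi and A.~Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff--Hoeffding bounds. \emph{SIAM J. Comput.}, 26(2):350--368, 1997.
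\end{thebibliography}

\end{document}
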